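# Retention Fairness with Nearly Horizon-Free Violation and Optimal Regret

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recommender system that learns from its users may lose some groups faster than others. ReFair counters this by constraining the retention gap between two groups in every round. In a $d$-dimensional linear environment, its guarantees over $T$ rounds are $\tilde O(\sqrt{d^3T})$ regret and $\tilde O(d\sqrt T)$ cumulative fairness violation.

We show that the violation need not grow polynomially with $T$. Let $U$ be the number of users and $H=1/(1-\gamma)$ the effective horizon. Our algorithm, MixFair, has polylogarithmic violation in $T$ for every population size. The violation is $\tilde O(H+\sqrt d)$ once each group has $d^2$ users. At the same time, its regret is $\tilde O(H^{3/2}d\sqrt{T/U})$ plus terms polylogarithmic in $T$. It needs neither a known fair policy nor a feasibility margin. Lower bounds show that the leading regret term and both violation terms are optimal up to logarithmic factors.

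## KEYWORDS

recommender system, retention fairness, linear MDP, minimax regret

## 1 INTRODUCTION

Users who are served poorly leave, and a system retrained on the remaining users serves their group even worse [9]. ReFair [1] treats this feedback loop as reinforcement learning without resets. Departure is an absorbing state, and the expected retention of two groups must be balanced in every round. Theorem 3.4 of [1] bounds both the regret and the accumulated imbalance at rate $\sqrt T$.

This rate appears natural. The constraint has to be estimated, and errors in different rounds may not cancel. For general per-step constraints with no known safe action, square-root violation is unavoidable [19].

Retention constraints have two properties that the general theory does not use. First, a user leaves at most once, so departures have a bounded total over the whole run. It therefore suffices to keep each round's violation proportional to that round's expected departures. Second, the benchmark pays for fairness in the first of its $H$ effective rounds. A learner can therefore follow a fair policy with probability about $1/H$, and act greedily otherwise, without falling behind.

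Our contributions are the following.

- We reduce the violation from order $\sqrt T$ to polylogarithmic in $T$, and the leading regret term by a factor $\sqrt{dU}$ (Theorem 3.3).
- We give a variant that solves only convex programs and has the same violation bound (Proposition 4.1).
- We prove matching lower bounds (Theorem 5.1).

**Table 1: Rates for a fixed discount factor and fairness weight, without logarithms. Our rows assume at least $d^2$ users per group.**

| | Regret | Violation |
|---|---|---|
| ReFair [1] | $d^{3/2}\sqrt T$ | $d\sqrt T$ |
| MixFair, convex variant | $d^{3/2}\sqrt{T/U}+d$ | $\sqrt d$ |
| MixFair | $d\sqrt{T/U}+d$ | $\sqrt d$ |
| Lower bound | $d\sqrt{T/U}$ | $\sqrt d$ |

## 2 PRELIMINARY

**Environment.** Two groups $g\in\{1,2\}$ contain $U_1+U_2=U$ users. The state space $\mathcal S$ contains an absorbing departure state $o$ with zero reward, and the action set $\mathcal A$ is finite. In round $t=0,\dots,T-1$, the system observes all states $s_{u,t}$ and selects a policy $\pi_t$. Each user independently receives $a_{u,t}\sim\pi_t(\cdot|s_{u,t})$, reports a reward $y_{u,t}\in[0,1]$ with mean $r(s_{u,t},a_{u,t})$, and moves according to $\mathbb P$.

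As in [1, 12], a known feature map with $\|\phi\|\le1$ satisfies, for $s\ne o$,
$$r(s,a)=\phi(s,a)^\top\theta_r,\qquad \mathbb P(\cdot|s,a)=\phi(s,a)^\top\mu(\cdot).$$
Here $\|\theta_r\|\le\sqrt d$, and $m[f]=\int f\,d\mu$ obeys $\|m[f]\|\le\sqrt d\|f\|_\infty$. Group-specific dynamics are covered by adding the group to the state and doubling $d$.

We put $\phi(o,\cdot)=0$. The probability of a new departure is then $p=\phi^\top\nu_*$, where $\nu_*=\mu(\{o\})$ and $\|\nu_*\|\le\sqrt d$.

**Retention fairness.** Let $d_t$ and $d_t^g$ be the empirical state distributions of the population and of group $g$, including departed users. Let $n_t^g$ be the active fraction of group $g$, and let $h_t^g(\pi)=\mathbb E_{d_t^g,\pi}[p]$. For a weight $w>0$, the retention gap is
$$G_t(\pi)=\mathbb E_{d_t^1,\pi}[\mathbb P(\ne o|s,a)]-w\,\mathbb E_{d_t^2,\pi}[\mathbb P(\ne o|s,a)]=X_t-h_t^1(\pi)+wh_t^2(\pi),$$
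where $X_t=n_t^1-wn_t^2$. For a tolerance $\epsilon\ge0$, put $v_t(\pi)=(|G_t(\pi)|-\epsilon)_+$ and $v_t^*=\min_\pi v_t(\pi)$. Round $t$ is *feasible* if $v_t^*=0$.

**Performance measures.** Let $Q^*$ and $V^*$ be the unconstrained optimal values for the discount factor $\gamma\in[0,1)$. In a feasible round, the benchmark is
$$B_t=\max\{\mathbb E_{d_t,\pi}[Q^*]:v_t(\pi)=0\}.$$
In an infeasible round, we set $B_t=\min_\pi\mathbb E_{d_t,\pi}[Q^*]$. With $R_t=U^{-1}\sum_ur(s_{u,t},a_{u,t})$, define
$$\mathrm{Regret}(T)=\sum_{t<T}\Big(B_t-\sum_{k=0}^{T-1-t}\gamma^kR_{t+k}\Big),\qquad \mathrm C_{\rm reg}(T)=\sum_{t<T}\big(v_t(\pi_t)-v_t^*\big).$$

The analysis in [1] presupposes that every round is feasible (see its Definition 3.2). In that case, for $\epsilon=0$, $\mathrm C_{\rm reg}(T)=\sum_t|G_t(\pi_t)|$ is the violation bounded there. Also, $B_t$ dominates the value of every policy that is fair in round $t$, whether or not it is stationary or fair later. Our regret bound thus applies to the benchmark of [1].

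Subtracting $v_t^*$ lets us state a theorem without assuming feasibility. Without it, no sublinear bound holds in general, since one group might always leave at once while the other never leaves.

**Notation.** Fix $\delta\in(0,1)$. Put $\ell=\log(2dHTU/\delta)$ and $\beta^2=C_0d\ell$ for a large absolute constant $C_0$. The symbol $\lesssim$ hides absolute constants, and $\mathrm{clip}$ projects onto $[0,H]$.

We enumerate the pairs $i=(t,u)$ round by round and write $\phi_i=\phi(s_i,a_i)$ and $s_i'=s_{u,t+1}$. A sum over $i<t$ covers the rounds before $t$. The expectation $\mathbb E_i$ conditions on everything preceding the draw of $a_i$.

## 3 MIXFAIR: THE ALGORITHM AND ITS GUARANTEES

MixFair maintains an optimistic value estimate $\bar Q$ and a convex confidence set $N_t$ for $\nu_*$. We first describe how these determine the policy, and then how they are learned.

### 3.1 Policy Improvement by Mixing and Probing

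Let $\bar p_t$ and $\underline p_t$ be the maximum and minimum of $\phi^\top\nu$ over $\nu\in N_t$. They lie in $[0,1]$ at the current states. Define $\bar h_t^g$ and $\underline h_t^g$ by substituting them for $p$ in $h_t^g$.

**Constraint relaxation.** An optimistic estimate of $v_t$ is
$$\underline v_t(\pi)=\max\big\{0,\ X_t-\bar h_t^1(\pi)+w\underline h_t^2(\pi)-\epsilon,\ -X_t+\underline h_t^1(\pi)-w\bar h_t^2(\pi)-\epsilon\big\}.$$
The *fair policy* $\pi_t^f$ maximizes $\mathbb E_{d_t,\pi}[\bar Q]$ among the minimizers of $\underline v_t$.

**Mixing.** Let $\pi_t^{\rm gr}$ be greedy for $\bar Q$. The candidate policy is
$$\pi_t^\circ=\alpha\pi_t^f+(1-\alpha)\pi_t^{\rm gr},\qquad \alpha=\frac1{2H}.\tag{1}$$

**Probing.** We measure information about departures by
$$A_t(\pi)=U\,\mathbb E_{d_t,\pi}\Big[\frac{\phi\phi^\top}{\bar p_t+1/T}\Big],\qquad \Sigma_t=I+\sum_{\tau<t}A_\tau(\pi_\tau).$$
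If $\mathrm{tr}(\Sigma_t^{-1}A_t(\pi_t^\circ))\le1$, the round is *regular* and we play $\pi_t=\pi_t^\circ$.

Otherwise it is a *probing* round. Let $g$ be the leading group: $g=1$ if $X_t\ge0$, and $g=2$ otherwise. With $M_t(\pi)=\frac{U_g}6\mathbb E_{d_t^g,\pi}[\phi\phi^\top]$, choose
$$q\in\arg\max_\pi\log\det(\Sigma_t+M_t(\pi)),$$
$$\tilde\nu\in\arg\min_{\nu\in N_t}\mathbb E_{d_t^g,q}[\phi^\top\nu],\qquad \tilde\pi\in\arg\max_\pi\mathbb E_{d_t^g,\pi}[\phi^\top\tilde\nu].$$
At states not occupied by group $g$, let $q$ and $\tilde\pi$ equal $\pi_t^\circ$. We play
$$\pi_t=(\pi_t^\circ+q+\tilde\pi)/3.\tag{2}$$
There are $O(d\ell)$ probing rounds. The optimal design $q$ is what reduces their total violation from order $d$ to order $\sqrt d$.

### 3.2 Environment Learning

**Departure model.** Let $z_i=\mathbb 1\{s_i\ne o,\ s_i'=o\}$. Let $L_t(\nu)$ be the Bernoulli log-likelihood of $(z_i)_{i<t}$ with means $\phi_i^\top\nu$ projected onto $[0,1]$. Starting from $N_{-1}=\{\|\nu\|\le\sqrt d\}$, set
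$$N_t=\Big\{\nu\in N_{t-1}:\ 0\le\phi(s_{u,t},a)^\top\nu\le1\ \ \forall u,a,\quad L_t(\nu)\ge\max_{N_{t-1}}L_t-\beta^2\Big\}.\tag{3}$$

**Lemma 3.1.** *With probability at least $1-\delta/3$, for all $t$, we have $\nu_*\in N_t$ and $\|\nu-\nu_*\|_{\Sigma_t}\le3\beta$ for every $\nu\in N_t$.*

**Value model.** Using weights $\sigma_i^2$ defined below, put
$$\Lambda_t=\frac I{H^2}+\sum_{i<t}\frac{\phi_i\phi_i^\top}{\sigma_i^2},\qquad \hat\theta_r=\Lambda_t^{-1}\sum_{i<t}\frac{\phi_iy_i}{\sigma_i^2},\qquad \hat m[f]=\Lambda_t^{-1}\sum_{i<t}\frac{\phi_if(s_i')}{\sigma_i^2}.$$
Let $Q_\theta=\mathrm{clip}(\phi^\top\theta)$ and $V_\theta=\max_aQ_\theta(\cdot,a)$. Initially, $\Theta=\{\|\theta\|\le H\sqrt d\}$.

**Slow switching.** An epoch begins at $t=0$, and again whenever $\det\Lambda_t$ exceeds twice its value at the start of the current epoch. At each such time, set $b=\beta\|\phi\|_{\Lambda_t^{-1}}$ and update
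$$\Theta\leftarrow\{\theta\in\Theta:\|\theta-\hat\theta_r-\gamma\hat m[V_\theta]\|_{\Lambda_t}\le2\beta\},\qquad \bar Q=\max_{\theta\in\Theta}Q_\theta,\tag{4}$$
$$\sigma^2=H+5Hb+\max_{\theta\in\Theta}\big(\phi^\top\hat m[V_\theta^2]-\mathrm{clip}(\phi^\top\hat m[V_\theta])^2\big)_+.\tag{5}$$
The maxima are pointwise in $(s,a)$. These functions stay fixed during the epoch, and $b_i,\sigma_i^2$ denote their values at $(s_i,a_i)$. Should a confidence set become empty, we keep the last estimates and act uniformly from then on.

**Lemma 3.2.** *With probability at least $1-\delta/3$, in every epoch, $Q^*=Q_\theta$ for some $\theta\in\Theta$, and*
$$|Q_\theta-r-\gamma\mathbb PV_\theta|\le\tilde b:=\min\{H,4b\}\qquad\text{for all }\theta\in\Theta.$$
*Moreover, $\mathcal V\le\sigma^2\le\mathcal V+H+9Hb$, where $\mathcal V(s,a)=\max_{\theta\in\Theta}\mathrm{Var}(V_\theta(s')|s,a)$.*

**Theoretical analysis.** We can now state the main result. All proofs are in Section 8.

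**Theorem 3.3.** *Let $\Gamma=1+d^2\ell^2/\min\{U_1,U_2\}$. For any initial states, $w>0$ and $\epsilon\ge0$, with probability at least $1-\delta$, MixFair satisfies*
$$\mathrm{Regret}(T)\lesssim H^{3/2}d\ell\sqrt{T/U}+H^2d\ell+H^3d^2\ell^2/U,$$
$$\mathrm C_{\rm reg}(T)\lesssim(1+w)\big(H\Gamma+\sqrt{d\ell\,\Gamma}\big).$$
*In particular, if both groups have at least $d^2\ell^2$ users, then $\mathrm C_{\rm reg}(T)\lesssim(1+w)(H+\sqrt{d\ell})$.*

The full violation is also controlled when only part of the gap can be closed in one round.

**Corollary 3.4.** *On the event of Theorem 3.3, suppose that $v_t^*\le(1-\rho)(|X_t|-\epsilon)_+$ for all $t$ and some $\rho\in(0,1]$. Then*
$$\sum_{t<T}v_t(\pi_t)\lesssim\rho^{-1}(1+w)\big(H\Gamma+\sqrt{d\ell\,\Gamma}\big).$$

Feasibility in every round is the case $\rho=1$. The algorithm does not need to know $\rho$.

## 4 PRACTICAL IMPLEMENTATION

---

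**Algorithm 1** MixFair. For $t=0,\dots,T-1$:

1. Observe the states and update $N_t$ by (3).
2. If an epoch begins, update $\bar Q$ and $\sigma^2$ by (4) and (5).
3. Form $\pi_t^\circ$ by (1).
4. Play $\pi_t^\circ$ if $\mathrm{tr}(\Sigma_t^{-1}A_t(\pi_t^\circ))\le1$, and play (2) otherwise.

---

Outside step 2, the algorithm solves only convex programs of size polynomial in $d,|\mathcal A|,U,T$, which we assume are solved exactly. Step 2 is nonconvex, and we know no efficient implementation of it.

The *convex variant* replaces step 2 by optimistic value iteration in the style of [12]. At the start of an epoch, set $b=d\sqrt{C_0\ell}\,\|\phi\|_{\Lambda_t^{-1}}$, $\sigma^2=H^2+Hb$ and $Q^0=0$. With $V^j=\max_aQ^j(\cdot,a)$ and $J=\lceil H\log(HT)\rceil$, compute
$$Q^{j+1}=\mathrm{clip}\big(\phi^\top(\hat\theta_r+\gamma\hat m[V^j])+2b\big),\qquad \bar Q=\max_{0\le j\le J}Q^j.$$

**Proposition 4.1.** *With probability at least $1-\delta$, the convex variant satisfies the violation bound of Theorem 3.3 and*
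$$\mathrm{Regret}(T)\lesssim H^2\big(d^{3/2}\ell\sqrt{T/U}+d\ell\big).$$

## 5 LOWER BOUNDS

**Theorem 5.1.** *Let $\epsilon=0$ and fix any algorithm.*

*(a) If $w=1$, $H\ge2$, $d\ge4$, $T\ge2H$ and $TU\ge Hd^2$, there is an instance in which all rounds are feasible and $\mathbb E\,\mathrm{Regret}(T)\gtrsim H^{3/2}d\sqrt{T/U}$.*

*(b) If $d\ge5$ and $T\ge\sqrt d$, then for any $w$ and any group sizes, there is an instance in which all rounds are feasible and $\mathbb E\,\mathrm C_{\rm reg}(T)\gtrsim(1+w)\sqrt d$.*

*(c) If $w=1$, $U_1=U_2$, $H\ge8$ and $T\ge100H^2$, there is an instance with $d=4$ on which $\mathbb E\,\mathrm C_{\rm reg}(T)\ge H/100$ or $\mathbb E\,\mathrm{Regret}(T)\ge T/50$. This holds even if the model is known.*

For equal weights and large groups of equal size, the optimal violation among algorithms with sublinear regret is therefore $\tilde\Theta(H+\sqrt d)$. Part (c) concerns the benchmark $B_t$, and its instance allows infeasible rounds. Parts (a) and (b) do not depend on either convention.

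## 6 RELATED WORK

**Fairness and constrained learning.** Hashimoto et al. [9] study how repeated training amplifies retention disparities. The model, the optimistic relaxation of the constraint, and the closest guarantee are from ReFair [1].

In episodic linear MDPs, Wei, Liu and Ying [19] give square-root upper and lower bounds on the violation of per-step constraints. Zhou [25] obtains square-root regret and violation without cancellation or strict feasibility. Zero violation is possible given a known safe action or a strictly safe policy [4, 15]. Our bound needs no such knowledge, and it escapes the lower bound of [19] because departures are irreversible.

**Learning in linear environments.** Discounted regret along the learner's own trajectory was studied by Liu and Su [16]. Efficient algorithms for related infinite-horizon criteria have dimension dependence $d^{3/2}$ [10, 17], and parallel speed-ups are known in episodic problems [7].

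Our value estimate combines determinant doubling [2], self-consistent parameter sets [18, 20], and variance- and uncertainty-weighted regression [22, 23]. Controlling the variance through upper and lower value estimates follows [3, 11]. The instance in Theorem 5.1(a) adapts that of [24] to many users.

Lemma 3.1 uses a standard likelihood inequality [21], in the spirit of small-loss analyses with the log loss [5, 8]. Probing uses the optimality condition of Kiefer and Wolfowitz [14]. Mixtures with weight of order $1-\gamma$ appear in conservative policy iteration [13]. What we add is their use to charge violation to departures at no cost in regret, the probing argument that gives $\sqrt d$, and the lower bounds on violation.

## 7 CONCLUSION

In a linear environment, retention fairness can be learned with nearly horizon-free violation and an optimal leading regret term. We have not determined the optimal violation for groups smaller than $d^2$, or the optimal lower-order regret terms. Our convex variant loses a factor $\sqrt{dH}$ in the leading regret term.

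The formulation also has limits. A retention gap closes only when the leading group loses users, and regret measured from the current population charges little for that loss. Feasibility can depend on earlier decisions, and $\mathrm C_{\rm reg}$ does not count the part of a gap that no current policy can close. Adding a floor on absolute retention is a natural next step.

## 8 APPENDIX

### 8.1 Proofs of the Upper Bounds

We use the following form of Freedman's inequality (cf. [6]).

**Lemma 8.1.** *Each inequality below holds, simultaneously for all partial sums, with probability at least $1-e^{-\iota}$.*

*(i) For martingale differences $|\xi_i|\le R$ and a fixed $\lambda\in(0,1/R]$,*
$$\textstyle\sum\xi_i\le\lambda\sum\mathbb E_i\xi_i^2+\iota/\lambda.$$

*(ii) For adapted $Z_i\in[0,R]$ and a fixed $\eta\in(0,1]$,*
$$\textstyle\sum\mathbb E_iZ_i\le(1+\eta)\sum Z_i+4R\iota/\eta.$$
*The same holds with the two sums exchanged.*

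PROOF. Since $e^x\le1+x+x^2$ for $x\le1$, the process $\exp(\lambda\sum\xi_i-\lambda^2\sum\mathbb E_i\xi_i^2)$ is a supermartingale. Ville's inequality gives (i). For (ii), take $\xi_i=\pm(Z_i-\mathbb E_iZ_i)$ and $\lambda=\eta/(2R)$, and use $\mathbb E_i\xi_i^2\le R\,\mathbb E_iZ_i$. □

**Proof of Lemma 3.1:**

Let $p_\nu$ be $\phi^\top\nu$ projected onto $[0,1]$, and let $P_\nu$ be the corresponding Bernoulli law. Fix a $\varrho$-net of $N_{-1}$ with $\varrho=(TU)^{-2}$. If the net point $\nu'$ is within $\varrho$ of $\nu$, then $f=P_{\nu'}+\varrho$ satisfies $P_\nu\le f\le P_\nu+2\varrho$.

Put $W_i=\sqrt{f(z_i|s_i,a_i)/P_{\nu_*}(z_i|s_i,a_i)}$. Then
$$\mathbb E_iW_i=\mathbb E_i\sum_{z\in\{0,1\}}\sqrt{f(z)P_{\nu_*}(z)}\le1-\tfrac12\mathbb E_i(\sqrt{p_\nu}-\sqrt p)^2+2\sqrt\varrho.$$
Apply Ville's inequality to the martingale $\prod_iW_i/\mathbb E_iW_i$ and take a union bound over the net. With probability at least $1-\delta/3$, for all $t$ and all $\nu\in N_{-1}$,
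$$\tfrac12\big(L_t(\nu)-L_t(\nu_*)\big)\le\sum_{i<t}\log W_i\le\sum_{i<t}(\mathbb E_iW_i-1)+O(d\ell).$$
For large $C_0$, this gives
$$\sum_{i<t}\mathbb E_i(\sqrt{p_\nu}-\sqrt p)^2\le L_t(\nu_*)-L_t(\nu)+\beta^2.$$
The left side is nonnegative, so $\nu_*\in N_t$ by induction. For $\nu\in N_t$, the right side is then at most $2\beta^2$.

The sets are nested, so $p_\nu,p\le\bar p_\tau$ at the states of every round $\tau\le t$. At those states, $(\phi^\top(\nu-\nu_*))^2\le4\bar p_\tau(\sqrt{p_\nu}-\sqrt p)^2$. Hence $\|\nu-\nu_*\|_{\Sigma_t}^2\le4d+8\beta^2\le9\beta^2$. □

**Proof of Lemma 3.2:**

***Concentration.*** Call $\theta$ *admissible at $t$* if $\|\theta\|\le H\sqrt d$ and $\mathrm{Var}(V_\theta(s')|s_i,a_i)\le\sigma_i^2$ for all $i<t$. We claim that, with probability at least $1-\delta/3$,
$$\|\hat\theta_r-\theta_r\|_{\Lambda_t}\le\beta,\qquad\|\hat m[f]-m[f]\|_{\Lambda_t}\le\beta\tag{6}$$
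for all $t$, all $\theta$ admissible at $t$, and both $f\in\{V_\theta,V_\theta^2/(2H)\}$.

The map $x\mapsto x^2/(2H)$ is 1-Lipschitz on $[0,H]$. Both choices of $f$ therefore take values in $[0,H]$, are 1-Lipschitz in $\theta$, and have conditional variance at most $\sigma_i^2$. They vanish at $o$, so $\mathbb Pf=\phi^\top m[f]$ everywhere. Since $\|m[f]\|\le H\sqrt d$,
$$\|\hat m[f]-m[f]\|_{\Lambda_t}\le\sqrt d+\sup_{\|\psi\|_{\Lambda_t}\le1}\sum_{i<t}\frac{\psi^\top\phi_i}{\sigma_i^2}\big(f(s_i')-\mathbb Pf(s_i,a_i)\big).$$
Every such $\psi$ has $\|\psi\|\le H$ and $|\psi^\top\phi_i|\le b_i/\beta\le\sigma_i^2/(H\beta)$.

Round $\psi$ and $\theta$ to fixed nets of their balls with mesh $1/(3\beta HTU)$, obtaining $\psi'$ and $f'$. The sum changes by at most 1. Moreover, $\|\psi'\|_{\Lambda_t}\le2$, and for all $i<t$,
$$|\psi'^\top\phi_i|\le2\sigma_i^2/(H\beta),\qquad\mathrm{Var}(f'(s')|s_i,a_i)\le4\sigma_i^2.$$

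For each fixed pair of net points, multiply the $i$-th summand by the indicator of these two conditions. The indicator is known once $a_i$ is drawn. The resulting terms are martingale differences bounded by $2/\beta$, with variance at most $4(\psi'^\top\phi_i)^2/\sigma_i^2$ given the past and $a_i$.

Apply Lemma 8.1(i) in this filtration with $\lambda=\beta/64$, and take a union bound over the nets. The rounded sum is at most $\beta/4+64\iota/\beta$, where $\iota=O(d\log(\beta dHTU/\delta))$. For large $C_0$, this is at most $\beta/2$, and also $1+\sqrt d\le\beta/2$. The reward is treated in the same way, since its variance is at most $1\le\sigma_i^2$. This proves (6).

***Induction over epochs.*** Put $\theta^*=\theta_r+\gamma m[V^*]$. Then $\|\theta^*\|\le H\sqrt d$ and $Q_{\theta^*}=Q^*$.

Suppose the lemma holds in all earlier epochs. The sets $\Theta$ are nested and $\mathcal V\le\sigma^2$ held in those epochs, so every remaining $\theta$ is admissible. By (6), $\theta^*$ survives (4), and every survivor satisfies $|\phi^\top\theta-r-\gamma\mathbb PV_\theta|\le4b$. Since $r+\gamma\mathbb PV_\theta\in[0,H]$, clipping gives the stated bound.

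Finally, (6) shows that each of the two moment terms in (5) has error at most $2Hb$. This gives both bounds on $\sigma^2$. □

**Proof of Theorem 3.3:**

We work on the events of Lemmas 3.1 and 3.2. We also use seven instances of Lemma 8.1, each with $\iota=\log(21/\delta)\lesssim\ell$.

***Violation bound.*** Write $c_t=v_t(\pi_t)-v_t^*$, $h_t=h_t^1+wh_t^2$ and $\bar h_t=\bar h_t^1+w\bar h_t^2$. Group $g$ has at most $U_g$ departures, so Lemma 8.1(ii) gives
$$\sum_th_t^g(\pi_t)\lesssim1+\ell/U_g\le\Gamma.\tag{7}$$

Let $\Delta_t=\log\det\Sigma_{t+1}-\log\det\Sigma_t$. Since $\mathrm{tr}A_t\le UT$, we have $\sum_t\Delta_t\lesssim d\ell$. Also, $\Delta_t\ge\log(1+\mathrm{tr}(\Sigma_t^{-1}A_t(\pi_t)))$. In a regular round, this trace is therefore at most $2\Delta_t$. In a probing round, $\Delta_t\ge\log(4/3)$, so there are $O(d\ell)$ probing rounds.

*Regular rounds.* Because $0\le\underline p_t\le p\le\bar p_t$, every policy satisfies $0\le v_t-\underline v_t\le\bar h_t$. Hence
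$$v_t^*\ge\underline v_t(\pi_t^f)\ge v_t(\pi_t^f)-\bar h_t(\pi_t^f).$$
Next, $|G_t(\pi_t)-G_t(\pi_t^f)|\le h_t(\pi_t)+h_t(\pi_t^f)$. By (1), $\bar h_t(\pi_t^f)\le2H\bar h_t(\pi_t)$. Together these give
$$c_t\le(4H+1)\,\bar h_t(\pi_t).\tag{8}$$

Put $\chi=\bar p_t+1/T$. Lemma 3.1 and the AM–GM inequality yield
$$\chi\le p+\frac1T+3\beta\|\phi\|_{\Sigma_t^{-1}}\le p+\frac1T+\frac\chi2+\frac{9\beta^2\|\phi\|^2_{\Sigma_t^{-1}}}{2\chi}.$$
Rearranging and averaging over group $g$ gives
$$\bar h_t^g(\pi_t)\le2h_t^g(\pi_t)+2/T+18\beta^2\Delta_t/U_g.$$
By (7) and (8), the regular rounds contribute $O((1+w)H\Gamma)$.

*Probing rounds.* Let $g$ be the leading group, and set $\omega_1=1$ and $\omega_2=w$. Every policy has $|G_t(\pi)|\ge|X_t|-\omega_gh_t^g(\pi)$, while $|G_t(\pi_t)|\le|X_t|+h_t(\pi_t)$. Thus
$$c_t\le h_t(\pi_t)+\omega_g\max_\pi h_t^g(\pi).\tag{9}$$

Let $\Sigma'=\Sigma_t+M_t(q)$. Since $\pi_t\ge q/3$ and $\chi\le2$, we have $\Sigma'\preceq\Sigma_{t+1}$. First-order optimality of $q$ and the inequality $x/(1+x)\le\log(1+x)$ give, for every $\pi$,
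$$\mathrm{tr}(\Sigma'^{-1}M_t(\pi))\le\mathrm{tr}(\Sigma'^{-1}M_t(q))\le\log\frac{\det\Sigma'}{\det\Sigma_t}\le\Delta_t.$$

Put $\tilde p=\phi^\top\tilde\nu$. At the current states, $(\tilde p-p)^2\le\tilde p+p$. The choice of $\tilde\nu$ gives $\mathbb E_{d_t^g,q}[\tilde p]\le h_t^g(q)\le3h_t^g(\pi_t)$. Therefore
$$\|\tilde\nu-\nu_*\|_{\Sigma'}^2\le9\beta^2+U_gh_t^g(\pi_t).$$
By Cauchy–Schwarz, every $\pi$ satisfies
$$\mathbb E_{d_t^g,\pi}|\tilde p-p|\le\varepsilon_t:=\sqrt{6\Delta_t\big(9\beta^2/U_g+h_t^g(\pi_t)\big)}.$$
Since $\tilde\pi$ maximizes the mean of $\tilde p$,
$$\max_\pi h_t^g(\pi)\le h_t^g(\tilde\pi)+2\varepsilon_t\le3h_t^g(\pi_t)+2\varepsilon_t.$$
Over the $O(d\ell)$ rounds that probe group $g$, Cauchy–Schwarz and (7) give $\sum\varepsilon_t\lesssim\sqrt{d\ell\,\Gamma}$. Summing (9) completes the violation bound. This argument used no property of $\bar Q$.

***Regret bound.*** Let $\bar V=\max_{\Theta}V_\theta$, $\underline V=\min_\Theta V_\theta$, $\underline Q=\min_\Theta Q_\theta$ and $D=\bar V-\underline V$. In a term with index $i$, all functions are those of the epoch containing $i$. Lemma 3.2 gives
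$$Q^*\le\bar Q\le r+\gamma\mathbb P\bar V+\tilde b,\qquad\underline Q\ge r+\gamma\mathbb P\underline V-\tilde b.$$
In a feasible round, every $\pi$ with $v_t(\pi)=0$ minimizes $\underline v_t$. Hence
$$B_t\le\mathbb E_{d_t,\pi_t^f}[\bar Q].\tag{10}$$
In an infeasible round, (10) follows directly from the definition of $B_t$.

*Step 1: one-step inequalities.* Put $r_i=r(s_i,a_i)$ and $e_i=\mathbb E_i\tilde b_i+H\,\mathbb 1\{t\text{ is probing}\}$. We claim
$$(1-\gamma)\,\mathbb E_{a\sim\pi_t^f(\cdot|s_i)}\bar Q(s_i,a)+\gamma\bar V(s_i)\le\mathbb E_i[r_i+\gamma\bar V(s_i')]+e_i,\tag{11}$$
$$(1-\alpha)D(s_i)\le\gamma\,\mathbb E_iD(s_i')+2e_i.\tag{12}$$
Both hold in probing rounds, because their left sides are at most $H$.

Consider a regular round. By (1) and $\alpha\le1-\gamma$, the left side of (11) is at most $\mathbb E_i\bar Q(s_i,a_i)$, which proves (11). For (12), a greedy action $a$ satisfies
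$$D(s_i)\le(\bar Q-\underline Q)(s_i,a)\le(\gamma\mathbb PD+2\tilde b)(s_i,a).$$
Greedy actions have total probability at least $1-\alpha$, and the last expression is nonnegative for every action. This proves (12).

Since $\log(\det\Lambda_T/\det\Lambda_0)\lesssim d\ell$, there are $O(d\ell)$ epochs. Any $F:\mathcal S\to[0,R]$ that changes only between epochs therefore telescopes:
$$\Big|\sum_i\big(F(s_i')-F(s_i)\big)\Big|\lesssim RUd\ell.\tag{13}$$

*Step 2: total variance.* Let $\mathcal E=\sum_ie_i+HUd\ell+H^2\ell$. Lemma 8.1(ii) with $\eta=\alpha/2$, together with (13), gives
$$\sum\mathbb E_iD(s_i')\le(1+\alpha/2)\sum D(s_i)+O(\mathcal E).$$
Since $\gamma=1-2\alpha$, we have $1-\alpha-\gamma(1+\alpha/2)\ge\alpha/2$. Summing (12) thus gives $\sum D(s_i)\lesssim H\mathcal E$, and so $\sum\mathbb E_iD(s_i')\lesssim H\mathcal E$.

By (11) and $(1-\gamma)\bar V\le1$, we have $\bar V(s_i)-\mathbb E_i\bar V(s_i')\le2+e_i$. The identity $(x'-x)^2=x'^2-x^2+2x(x-x')$ then gives
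$$\mathcal W:=\sum\mathbb E_i\big(\bar V(s_i')-\bar V(s_i)\big)^2\le\sum\big(\mathbb E_i\bar V(s_i')^2-\bar V(s_i)^2\big)+2H\sum(2+e_i).$$
Apply Lemma 8.1(ii) with $\eta=1/H$, and then (13), to $\bar V^2$. This yields $\mathcal W\lesssim HTU+H\mathcal E$.

Pointwise, $\mathcal V(s,a)\le2\,\mathbb E[(\bar V(s')-\bar V(s))^2|s,a]+2H\,\mathbb PD(s,a)$. Lemma 8.1(ii) with $\eta=1$ now gives
$$\sum_i\mathcal V(s_i,a_i)\lesssim HTU+H^2\mathcal E.\tag{14}$$

*Step 3: total bonus.* Let $x_t=\sum_u\|\phi_{u,t}\|^2_{\Lambda_t^{-1}}/\sigma_{u,t}^2$, and call round $t$ *calm* if $x_t\le1$. From $\det\Lambda_{t+1}\ge(1+x_t)\det\Lambda_t$, there are $O(d\ell)$ other rounds, and $\sum_{\rm calm}x_t\lesssim d\ell$.

Put $S=\sum_{\rm calm}b_i$. Lemma 8.1(ii) applied to $\tilde b_i$ gives
$$\sum_ie_i\lesssim S+HUd\ell.\tag{15}$$
In an epoch starting at $\tau$, we have $\Lambda_\tau\preceq\Lambda_t$ and $\det\Lambda_t\le2\det\Lambda_\tau$, so $\Lambda_t\preceq2\Lambda_\tau$. By Cauchy–Schwarz,
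$$S^2\lesssim\beta^2d\ell\sum_{\rm calm}\sigma_i^2.\tag{16}$$
Lemma 3.2, (14) and (15) turn this into
$$S^2\lesssim d^2\ell^2\big(HTU+H^2S+H^3Ud\ell+H^4\ell\big).$$
Solve for $S$ and use $(Hd\ell)^{3/2}\sqrt U\le H^2d^2\ell^2+HUd\ell$. We obtain
$$\mathcal E\lesssim\mathcal E_0:=d\ell\sqrt{HTU}+H^2d^2\ell^2+HUd\ell.$$

*Step 4: summation.* Let $\xi_i=\mathbb E_i[r_i+\gamma\bar V(s_i')]-r_i-\gamma\bar V(s_i')$. Then $|\xi_i|\le H$ and $\sum\mathbb E_i\xi_i^2\le2TU+2\mathcal W$. Lemma 8.1(i) with $\lambda=\min\{1/H,(HTU)^{-1/2}\}$ gives $\sum\xi_i\lesssim\mathcal E_0$.

Summing (11) and using (10) and (13) yields
$$\sum_tB_t\le H\sum_tR_t+O(H\mathcal E_0/U).$$
The discounted returns of the learner sum to $H\sum_t(1-\gamma^{t+1})R_t\ge H\sum_tR_t-H^2$. Therefore $\mathrm{Regret}(T)\lesssim H\mathcal E_0/U$, which is the claim. □

**Proof of Corollary 3.4:**

Let $Y_t=(|X_t|-\epsilon)_+$, so that $|v_t(\pi_t)-Y_t|\le h_t(\pi_t)$. By assumption, $\rho Y_t\le Y_t-v_t^*\le c_t+h_t(\pi_t)$. Hence $\rho\,v_t(\pi_t)\le c_t+2h_t(\pi_t)$. Sum over $t$ and use (7). □

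**Proof of Proposition 4.1:**

The violation proof is unchanged. In the value regression, read $\beta=d\sqrt{C_0\ell}$.

Each $V^j$ has the form $\max_a\mathrm{clip}(\phi^\top\theta+\|M\phi\|)$ with $\|\theta\|\le2HTU$ and $\|M\|_F\le2\beta H\sqrt d$. This class is Lipschitz in its $d+d^2$ parameters, and its variances are at most $H^2\le\sigma^2$. The proof of (6), with a net of this class, therefore gives (6) for every $V^j$. It follows that
$$r+\gamma\mathbb PV^j\le Q^{j+1}\le r+\gamma\mathbb PV^j+\tilde b.$$
With $\bar V=\max_jV^j$, this gives $\bar Q\ge Q^*-\gamma^JH\ge Q^*-1/T$ and $\bar Q\le r+\gamma\mathbb P\bar V+\tilde b$. Thus (10) holds up to $1/T$, and (11), (13), (15) and (16) hold as before.

Now (16) reads $S^2\lesssim d^3\ell^2(H^2TU+HS)$, and Azuma's inequality gives $\sum\xi_i\lesssim H\sqrt{TU\ell}$. The summation in Step 4 yields
$$\mathrm{Regret}(T)\lesssim H^2\big(d^{3/2}\ell\sqrt{T/U}+d^3\ell^2/U+d\ell\big).$$
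The middle term can be dropped, because $\mathrm{Regret}(T)\le HT$ and $\min\{T,d^3\ell^2/U\}\le d^{3/2}\ell\sqrt{T/U}$. □

### 8.2 Proofs of the Lower Bounds

**Proof of Theorem 5.1(a):**

Let $k=d-2$, $\mathcal A=\{\pm1\}^k$, $\kappa=1/(4H)$ and $\Delta=1/(32\sqrt{HTU})$. Then $k\Delta\le\kappa/2$. There are two active states, $0$ and $1$, with rewards $0$ and $1$. All users start in state $0$. For a hidden $\zeta\in\{\pm1\}^k$, set
$$\mathbb P(1|0,a)=\kappa+\Delta\,a^\top\zeta,\qquad\mathbb P(0|1,a)=\kappa.$$
Nobody leaves, so every policy is fair. The features $\phi(0,a)=(1,a/\sqrt k,0)/\sqrt2$ and $\phi(1,a)=(0,\dots,0,1)$ represent this model, with $\|m[f]\|^2\le(3+8k^2\Delta^2)\|f\|_\infty^2\le d\|f\|_\infty^2$.

The Bellman equations give $V^*(1)-V^*(0)=1/(1-\gamma+\gamma(2\kappa+k\Delta))\ge H/2$. Hence
$$V^*(0)-Q^*(0,a)\ge\tfrac12H\Delta\,|\{j:a_j\ne\zeta_j\}|.$$
Since $\mathbb P(1|0,a)\le3\kappa/2$, induction shows that in every round each user is in state $0$ with probability at least $2/5$.

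Let $\zeta$ and $\zeta'$ differ only in coordinate $j$. By the chain rule, the KL divergence between the laws of the two histories is at most $TU\cdot16\Delta^2/\kappa=1/16$. By Pinsker's inequality, their total variation distance is below $1/5$. For every $i$, it follows that
$$\Pr\nolimits_\zeta(s_i=0,\ a_{i,j}\ne\zeta_j)+\Pr\nolimits_{\zeta'}(s_i=0,\ a_{i,j}\ne\zeta_j')\ge1/5.$$
For uniform $\zeta$, the expected gap $\mathbb E[V^*(s_i)-Q^*(s_i,a_i)]$ is therefore at least $H\Delta k/20$.

Telescoping the Bellman equation bounds the expected regret below by the sum over $t$ of $H(1-\gamma^{t+1})$ times the mean expected gap in round $t$. This weight is at least $H/2$ in at least $T/2$ rounds. Some $\zeta$ therefore has expected regret at least $H^2T\Delta k/80\gtrsim H^{3/2}d\sqrt{T/U}$. □

**Proof of Theorem 5.1(b):**

Assume $w\ge1$; otherwise exchange the roles of the groups. Let $k=\lfloor\sqrt{d-1}\rfloor\ge2$. There are $k$ actions and active states $1,\dots,k+1$, and all rewards are zero.

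In state $j\le k$, one hidden action leads to $o$ and the others lead to $j+1$. In state $k+1$, every action leads to $o$. Indicator features represent this model with $k^2+1\le d$ coordinates. Group 1 starts in state $k+1$, and group 2 starts in state $1$. Every round is feasible, since all remaining users can be sent to $o$.

Draw the hidden actions independently and uniformly. The hidden action of state $j$ is independent of the policy chosen in round $j-1$. Hence $\mathbb E\,v_{j-1}(\pi_{j-1})=w(1-1/k)^j$. Summing over $j\le k$ gives
$$w(k-1)\big(1-(1-1/k)^k\big)\ge w(k-1)/2.$$
Some choice of hidden actions attains at least this average. □

**Proof of Theorem 5.1(c):**

Each group has one active state and two actions, represented by indicator features. The action *keep* has reward 1, with departure probability $1/T$ in group 1 and $0$ in group 2. The action *drop* has reward 0 and adds $\kappa=H/T$ to the departure probability.

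Keeping is optimal, with value at least $H-H^2/T$. Dropping once loses at most $1+\kappa H\le2$.

Let $\zeta_t=\sum_gn_t^g\,\pi_t(\text{drop}|g)$ be the drop mass of the learner. Let $x_t=(1-1/T)n_t^1-n_t^2$ be the gap when everyone is kept. Take $g=1$ if $x_t>0$ and $g=2$ otherwise, and put $k_t=\min\{|x_t|/\kappa,\ n_t^g\}$. Then $v_t^*=|x_t|-\kappa k_t$ and $v_t(\pi_t)\ge|x_t|-\kappa\zeta_t$. With $K=\kappa\sum_t\mathbb Ek_t$, $Z=\kappa\sum_t\mathbb E\zeta_t$ and $C=\mathbb E\,\mathrm C_{\rm reg}(T)$, we get
$$K\le Z+C.$$

In a feasible round, some fair policy has drop mass $k_t$. In an infeasible round, $k_t=n_t^g$ is the larger of the two active fractions (for $g=2$, use $\kappa\ge1/T$), so every policy has drop mass at most $2k_t$. In both cases,
$$B_t\ge H(n_t^1+n_t^2)/2-2k_t-H^2/T.$$
The conditional mean of $R_t$ is $(n_t^1+n_t^2-\zeta_t)/2$, and the discounted returns sum to at most $H\sum_tR_t$. Therefore
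$$\mathbb E\,\mathrm{Regret}(T)\ge\frac TH\Big(\big(\tfrac H2-2\big)Z-2C\Big)-H^2.\tag{17}$$

Next, $k_t\ge n_t^2-n_t^1$ and $\mathbb En_t^2\ge1-Z$. Also, $\sum_t\mathbb En_t^1\le\sum_{t<T}(1-1/T)^t\le3T/4$. These give $Z+C\ge K\ge H(1/4-Z)$.

If $C\le H/100$, then $Z\ge1/5$, because $H\ge8$. Then (17) gives $\mathbb E\,\mathrm{Regret}(T)\ge3T/100-H^2\ge T/50$. □
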